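# A Short Proof of a Corrected Convergence Bound for Hybrid Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The HFM algorithm of Peng, Wu, Bian, and Xu combines vertical federated learning (VFL) within silos and horizontal federated learning (HFL) across silos. Their main theorem bounds its average squared gradient for smooth objectives whose stochastic gradients have bounded second moments. We show that the theorem is false as printed, and we give a three-step proof of a corrected version. The proof treats a global round as one inexact gradient step, with no virtual iterates and no condition on the learning rate. It recovers the printed bound, with the same constants, when the silos have equal size, the gradient assumptions hold conditionally at every iteration, and a global round contains at least three VFL rounds. Two VFL rounds suffice if aggregation precedes the exchange of embeddings. Counterexamples show that none of these conditions can be dropped. The same proof gives a modified bound for unequal silos, for any number of VFL rounds, and for reused mini-batches whose losses are smooth.**

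***Index Terms*—Convergence analysis, federated learning (FL), mini-batch reuse, nonconvex optimization.**

## I. Introduction

In a multimodal Internet of Things system, different silos hold different samples, and the devices within a silo hold different features of each sample. HFM [1] trains one model over both partitions. Devices exchange embeddings every $Q$ iterations, and silos average their models every $RQ$ iterations.

An analysis of HFM meets two obstacles. First, each device sees stale values of the other devices' parameters. Second, the silos drift apart between aggregations. Theorem 1 of [1] bounds the combined effect, which leads to two questions.

1) *How* can staleness and drift be controlled by one short argument?
2) *When* does the bound of [1] hold?

For the first question, we compare every gradient with the gradient at the last global model. A block that has taken $s$ steps is within $s$ step lengths of that model, whether it is stale or current. This one estimate removes both obstacles.

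For the second question, the printed hypotheses are not sufficient, so no proof of the literal statement exists. We prove the printed inequality under additional conditions and show that it can fail when any one of them is removed.

The contributions are as follows.

1) We prove a bound for all learning rates, silo sizes, and communication periods (Theorem 1). It uses the assumptions of [1], together with either their conditional validity at each iteration or smoothness of the reused mini-batch losses.
2) In the conditional setting with equal silos and $R\ge3$, we deduce the printed bound, with its first term smaller by a factor of $RQ$ (Corollary 1). If aggregation precedes the exchange of embeddings, $R\ge2$ suffices.
3) We give four counterexamples that satisfy every printed hypothesis. They account for each of these restrictions.

Section II reviews earlier work. Sections III and IV define the problem and the algorithm. Section V contains the proof, Section VI gives the counterexamples, and Section VII concludes.

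## II. Related Work

The closest analyses are of two types.

The first type follows the virtual average of the local models at every iteration and uses a consensus lemma to compare each local model with it [2], [3]. The proof of Yu et al. [3] is the simplest we know of this type, and [1] compares its rate with theirs. It allows $\eta\le1/L$, but covers only horizontal partitions with conditionally unbiased gradients. From these works we take the idea of bounding displacements by second moments of gradients.

The second type works one communication round at a time, as Karimireddy et al. [4] do for FedAvg. For VFL, Castiglia et al. [5] point out that reusing a mini-batch creates bias. They handle it by assuming smooth mini-batch losses and comparing with the gradient at the start of the round. We borrow both ideas. However, these results, like the hybrid analysis in [6], require a learning rate that shrinks with the round length. They therefore do not cover the range of $\eta$ in [1]. We remove that requirement by paying for the excess step length with the second-moment bound.

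Das et al. [7] analyze a hybrid method with the two tiers reversed. It is known that unequal weights enter the noise term through their squares [8], and that reusing a batch should not be expected to improve that term [9]. We found no earlier correction of [1]. Its proof is in a supplement that was not available to us, so our comparison of methods is with the works above. No lemma from any of these papers is used below.

## III. Problem Formulation

TABLE I. NOTATION

| Notation | Definition |
|---|---|
| $M$, $N_m$ | Number of silos and number of samples in silo $m$ |
| $w_m$, $\rho$ | $w_m=N_m/\sum_iN_i$ and $\rho=\sum_mw_m^2$ |
| $K$ | Number of devices per silo; $k=0$ is the edge server |
| $Q$, $H=RQ$ | Iterations per VFL round and per global round |
| $P$, $T=HP$ | Number of global rounds and of iterations |
| $\eta$, $B$ | Learning rate and mini-batch size |

The model $\Theta=[\theta^0,\dots,\theta^K]$ has $K+1$ blocks. Let $f_m(\Theta)$ be the mean loss in silo $m$, and let $f_m(\Theta;\mathcal B)$ be the mean loss on a mini-batch $\mathcal B$. We write $\nabla_k$ for the gradient in block $k$. The objective is

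$$f(\Theta)=\sum_{m=1}^Mw_mf_m(\Theta).\tag{1}$$

All silos start from the same model $\Theta^0$, and $\Delta=f(\Theta^0)-\inf f$ is finite. Each new mini-batch is drawn independently of all others. Silos of equal size have $\rho=1/M$.

## IV. HFM Algorithm

Let $\Theta^p$ be the global model after $p$ global rounds. The next round starts every silo at $\Theta^p$ and runs steps $s=0,\dots,H-1$.

### A. VFL Within Each Silo

At step $s$, the latest exchange of embeddings took place at step $s_0=Q\lfloor s/Q\rfloor$. Party $k$ of silo $m$ therefore evaluates its gradient at a *view* $Z_m^{k,s}$. Block $k$ of this view is the current value $\theta_m^{k,s}$. The other $K$ blocks have the values that were used in the latest exchange. The update is

$$\theta_m^{k,s+1}=\theta_m^{k,s}-\eta g_m^{k,s},\qquad g_m^{k,s}=\nabla_kf_m(Z_m^{k,s};\mathcal B_m^s).\tag{2}$$

In [1], one mini-batch serves a whole VFL round, so $\mathcal B_m^s=\mathcal B_m^{s_0}$.

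### B. HFL Across Silos

After $H$ steps, the server averages the silo models with weights $w_m$. With the abbreviation $\operatorname{avg}=\frac1H\sum_{s=0}^{H-1}\sum_mw_m$, this gives

$$\Theta^{p+1}=\Theta^p-\eta Hg,\qquad g^k=\operatorname{avg}\,g_m^{k,s}.\tag{3}$$

*Remark 1:* At $s=0$, an aggregation and an exchange both occur. The pseudocode of [1] performs the *exchange first*. The stale blocks for $s<Q$ are then the silo's values from before aggregation. If we *aggregate first*, as in [6], they are the blocks of $\Theta^p$. We treat both orders.

## V. Theoretical Analysis

The following are the assumptions of [1]. They hold for all $m$, all $k=0,\dots,K$, and all fixed $\Theta,\Theta'$.

*Assumption 1:* $\|\nabla f_m(\Theta)-\nabla f_m(\Theta')\|\le L\|\Theta-\Theta'\|$, and

$$\|\nabla_kf_m(\Theta)-\nabla_kf_m(\Theta')\|\le L_k\|\Theta-\Theta'\|.\tag{4}$$

*Assumption 2:* $\mathbb E\,\nabla_kf_m(\Theta;\mathcal B)=\nabla_kf_m(\Theta)$.

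*Assumption 3:* $\mathbb E\|\nabla_kf_m(\Theta;\mathcal B)-\nabla_kf_m(\Theta)\|^2\le\sigma_k^2/B$.

*Assumption 4:* $\mathbb E\|\nabla_kf_m(\Theta;\mathcal B)\|^2\le\delta^2/K$.

Let $\mathcal E_P=\frac1P\sum_{p=0}^{P-1}\mathbb E\|\nabla f(\Theta^p)\|^2$. Theorem 1 of [1] asserts that these assumptions and $\eta\le1/\max\{L,L_k\}$ imply

$$\begin{aligned}\mathcal E_P\le{}&\frac{2\Delta}{\eta P}+2\eta^2\sum_{k=0}^KL_k^2\left[\frac{K+1}{M}H^2\frac{\sigma_k^2}{B}+\left(K(H-Q)^2+\Big(\frac{K+1}{M}+1\Big)H^2\right)\frac{\delta^2}{K}\right]\\&+\frac{\eta L}{M}\sum_{k=0}^K\left(\frac{\sigma_k^2}{B}+\frac{\delta^2}{K}\right).\end{aligned}\tag{5}$$

Assumptions 2–4 concern fixed points, whereas a view can depend on the batch being reused. Example 1 shows that some further hypothesis is needed. We allow either of the following.

**(C) Conditional setting.** At each iteration, Assumptions 2–4 hold at the current views, conditionally on the batches used at all earlier iterations. The silos' batches are conditionally independent. This is the sampling model of [3]. It holds if $Q=1$, if gradients are exact, or if each step uses a new batch. Put $\kappa=1$ and $G=\delta/\sqrt K$.

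**(S) Smooth reuse.** Batches are reused as in [1], and (4) also holds for each $f_m(\cdot\,;\mathcal B)$, as in [5]. Put $\kappa=Q$ and $G=(1+\eta\max_kL_k)^{Q-1}\delta/\sqrt K$.

In both settings,

$$\mathbb E\|g_m^{k,s}\|^2\le G^2.\tag{6}$$

Under (C), this is Assumption 4. Under (S), Assumption 4 applies at step $s_0$, where the view is independent of the new batch. Each later step of that VFL round moves the view by $\eta\|g_m^{k,s}\|$, so $\|g_m^{k,s+1}\|\le(1+\eta L_k)\|g_m^{k,s}\|$.

Define

$$\Lambda^2=\sum_{k=0}^KL_k^2,\qquad V=\sum_{k=0}^K\min\Big\{\frac{\sigma_k^2}{B},\frac{\delta^2}{K}\Big\},\qquad\alpha=\frac16\Big(1\pm\frac1R\Big)\Big(2\pm\frac1R\Big).$$

In $\alpha$, take the plus signs when the exchange comes first and the minus signs when aggregation comes first.

***Theorem 1:*** Suppose Assumptions 1–4 and either (C) or (S) hold. For any $\eta>0$, put

$$a=\eta HL,\qquad c=\min\{a,1\},\qquad\beta^2=\eta^2H^2\Lambda^2G^2\Big(K\alpha+\frac13\Big),\qquad\nu^2=\frac{\kappa\rho V}{H},$$

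with $\beta,\nu\ge0$. Then

$$\mathcal E_P\le\frac{2\Delta}{\eta T}+\beta^2+2c\beta\nu+c\nu^2+(a-c)(K+1)G^2.\tag{7}$$

*Proof:* Fix a global round, and write $\Theta=\Theta^p$ and $d=\nabla f(\Theta)$. Split the direction in (3) as $g=d+b+\xi$, where

$$b^k=\begin{cases}\operatorname{avg}\,[\nabla_kf_m(Z_m^{k,s})-\nabla_kf_m(\Theta)]&\text{under (C)},\\\operatorname{avg}\,[\nabla_kf_m(Z_m^{k,s};\mathcal B_m^s)-\nabla_kf_m(\Theta;\mathcal B_m^s)]&\text{under (S)}.\end{cases}$$

*Step 1: Noise.* The remainder $\xi^k$ is the average of the sampling errors $\nabla_kf_m(\cdot\,;\mathcal B_m^s)-\nabla_kf_m(\cdot)$. They are evaluated at the views under (C) and at $\Theta$ under (S). Thus silo $m$ contributes $H/\kappa$ error vectors to $\xi$, each with weight $\kappa w_m/H$.

Given $\Theta$, these vectors are centered and uncorrelated. Under (C), they are martingale differences that are conditionally independent across silos. Under (S), they come from independent batches. Each has second moment at most $V$, by Assumptions 3 and 4 and because a variance never exceeds the second moment. Hence

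$$\mathbb E\langle d,\xi\rangle=0,\qquad\mathbb E\|\xi\|^2\le\nu^2.$$

*Step 2: Bias.* By (6), a block moves by at most $\eta^2G^2r^2$ in mean square during $r$ steps. A view has one current block and $K$ stale blocks, so

$$\sum_mw_m\mathbb E\|Z_m^{k,s}-\Theta\|^2\le\eta^2G^2(s^2+Kr_s^2).\tag{8}$$

Here $r_s=s_0$, except that $r_s=H$ when the exchange comes first and $s<Q$. In that case, the stale blocks are $H$ steps from the previous global model, or equal to the blocks of $\Theta$ if $p=0$. Measuring from their weighted mean $\Theta$ can only reduce their weighted squared distance, so (8) still holds.

Over the round, $r_s/Q$ is uniform on $\{0,\dots,R-1\}$ or on $\{1,\dots,R\}$, according to the order. Thus $r_s^2$ has mean $\alpha H^2$, while $s^2$ has mean at most $H^2/3$. Jensen's inequality, (4), and (8) give

$$\mathbb E\|b\|^2\le\sum_kL_k^2\operatorname{avg}\,\mathbb E\|Z_m^{k,s}-\Theta\|^2\le\beta^2.$$

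*Step 3: Descent.* Use the $L$-smoothness of $f$, and then $\mathbb E\langle d,\xi\rangle=0$ and $c\le1$:

$$\begin{aligned}\frac{2}{\eta H}\mathbb E[f(\Theta^{p+1})-f(\Theta^p)]&\le\mathbb E\big[-2\langle d,g\rangle+c\|g\|^2+(a-c)\|g\|^2\big]\\&\le\mathbb E\big[-2\langle d,d+b\rangle+\|d+b\|^2+2c\langle b,\xi\rangle+c\|\xi\|^2+(a-c)\|g\|^2\big]\\&=\mathbb E\big[-\|d\|^2+\|b\|^2+2c\langle b,\xi\rangle+c\|\xi\|^2+(a-c)\|g\|^2\big].\end{aligned}$$

Cauchy–Schwarz gives $\mathbb E\langle b,\xi\rangle\le\beta\nu$, and (6) gives $\mathbb E\|g\|^2\le(K+1)G^2$. Averaging over $p=0,\dots,P-1$ proves (7). ∎

The printed bound now follows by comparing constants.

***Corollary 1:*** Suppose Assumptions 1–4 and (C) hold, and the silos have equal size. Then (5) holds for every $\eta>0$, even with $2\Delta/(\eta T)$ as its first term, in each of these cases.

1) The exchange comes first, and $R\ge3$.
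2) Aggregation comes first, and at least one of $R\ge2$, $K\le3$, $M\le8$, $\eta HL\le1$ holds.

*Proof:* Squaring (4) and summing over $k$ shows that $f_m$ is $\Lambda$-smooth. We may therefore replace $L$ by $\min\{L,\Lambda\}$. Put $U=\eta^2H^2\Lambda^2G^2$. Since $a-c\le a^2/4$, the last term of (7) is at most $U(K+1)/4$. The last term of (5) is at least $2\eta LV/M=2a\nu^2$, and its middle term is at least

$$2U\left[K\Big(1-\frac1R\Big)^2+1+\frac{K+1}{M}\right].\tag{9}$$

In case 1, use $2c\beta\nu\le\beta^2/6+6a^2\nu^2$. Since $H\ge3$ and $V\le(K+1)G^2$, we have $6a^2\nu^2\le2U(K+1)/M$. Since $\alpha\le14/27$,

$$\frac76\beta^2+\frac{U(K+1)}4\le U\Big(\frac{277}{324}K+1\Big)\le2U\Big(\frac49K+1\Big).$$

These two bounds sum to at most (9), and $c\nu^2\le2a\nu^2$.

In case 2, use $\beta^2+2c\beta\nu+c\nu^2\le2\beta^2+2a\nu^2$. Here $2\alpha\le(1-1/R)^2$ for every integer $R\ge1$, so $2\beta^2\le U[K(1-1/R)^2+1]$. If $\eta HL\le1$, the last term of (7) vanishes and we are done. Otherwise it suffices that

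$$\frac{K+1}4\le K\Big(1-\frac1R\Big)^2+1+\frac{2(K+1)}M,$$

which holds if $R\ge2$, $K\le3$, or $M\le8$. ∎

***Corollary 2:*** Suppose Assumptions 1–4 and either (C) or (S) hold. For both orders, all silo sizes, all $R$ and $Q$, and every $\eta>0$,

$$\mathcal E_P\le\frac{2\Delta}{\eta T}+\frac94(K+1)\eta^2H^2\Lambda^2G^2+2\kappa\rho\,\eta LV.\tag{10}$$

*Proof:* As above, the error terms of (7) sum to at most $2\beta^2+2a\nu^2+U(K+1)/4$. Since $\alpha\le1$, we have $\beta^2\le U(K+1)$. ∎

*Remark 2:* Fix the other parameters and take $\eta=(\kappa\rho T)^{-1/2}$. As $T\to\infty$, the bound (10) is $O(\sqrt{\kappa\rho/T})$. For equal silos, the rate $O(1/\sqrt{MP})$ discussed in [1] therefore holds under either (C) or (S).

*Remark 3:* We follow the wording of [1] in averaging over global rounds. The index in its formula could also be read as counting iterations. The Appendix proves that version under (C), for equal silos, $\eta L\le1$, and the same thresholds on $R$.

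## VI. Counterexamples

Each example runs HFM as printed, satisfies Assumptions 1–4 and $\eta\le1/\max\{L,L_k\}$, and violates (5). Blocks are scalars, embeddings are identity maps, labels select the sample losses, and $B=1$. Examples 1–3 behave identically under both orders. Let $\phi$ be the Huber function, defined by $\phi(0)=0$ and $\phi'(z)=\max\{-1,\min\{z,1\}\}$.

### A. Mini-Batch Reuse and Unequal Silos

*Example 1 (Assumptions 1–4 alone are insufficient):* Take $K=M=1$, $Q=2$, and any $R$. Two samples have the following losses, which depend only on $\theta=\theta^0$:

$$\ell_1(\theta)=\frac{4\eta}{\pi}\sin\frac{\pi\theta}{2\eta},\qquad\ell_2(\theta)=2\sin\theta-\ell_1(\theta).$$

Then $f=\sin\theta$, and the assumptions hold with $L=L_k=1$ and $\sigma_k=\delta=4$, for every $\eta$.

Start at $\theta=0$. Two steps on the first sample give $0\to-2\eta\to0$. Steps on the second sample stay at $0$. Hence $\mathcal E_P=1$ for all $P$. The right side of (5) is $2/(\eta P)+O(\eta)$, which is below $1$ for small $\eta$ and large $P$.

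*Example 2 (the factors $\kappa$ and $\rho$ are needed):* Take $K=1$, any $R$, and $\theta=\theta^0$. The sample losses are $\phi(\theta)-\zeta\theta$. In each silo, half of the samples have $\zeta=1$ and half have $\zeta=-1$. The assumptions and (S) hold with $L=L_k=1$, $\sigma_0=1$, $\sigma_1=0$, and $\delta^2=2$. Start at the minimizer $0$, with $\eta<1$.

All iterates stay in $[-1,1]$. Put $q=(1-\eta)^Q$. One VFL round maps the weighted mean $x$ of the silo models to $qx+(1-q)\sum_mw_m\zeta_m$, with independent signs $\zeta_m$. Therefore

$$\lim_{P\to\infty}\mathcal E_P=\rho\,\frac{1-q}{1+q}=\frac{Q\rho\eta}{2}+O(\eta^2).$$

The right side of (5) is $5\eta/M+O(\eta^2)$. So (5) fails for small $\eta$ and large $P$ whenever $Q\rho M>10$. Two instances are:

- Equal silos with $Q=11$. Thus (S) cannot replace (C) in Corollary 1.
- $Q=1$ and $M=50$, with one silo holding half of the data. Here (C) holds, so the condition on silo sizes cannot be dropped.

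In this example, the last term of (10) is $2Q\rho\eta$. That term is therefore sharp up to a factor of four.

### B. Short Global Rounds

In the next two examples, $K=99$ and $z$ is the mean of the 100 blocks. Each silo has one sample, so the silos have equal size, $\sigma_k=0$, and (C) holds.

*Example 3 ($R=1$):* Take $M=100$, $Q=4$, $\eta=1$, and $f_m=100\phi(z)$. The assumptions hold with $L=1$, $L_k=1/10$, and $\delta^2/K=1$. Start with all blocks equal to $2$, so $\Delta=150$.

Every view in the first round has $z\ge1.97$. All partial derivatives therefore equal $1$, and every block ends at $-2$. By symmetry, the global model alternates between these two points, so $\mathcal E_P=100$. The right side of (5) is $300/P+64+1$, which is below $100$ for $P\ge9$.

Counting iterations instead of rounds does not restore the bound. The value of $z$ then cycles through $2,1,0,-1,-2,-1,0,1$, and the mean squared gradient tends to $75>65$.

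*Example 4 ($R=2$, exchange first):* Take $Q=1$, $\epsilon=10^{-3}$, and $u(z)=\epsilon\phi'(z/\epsilon)$. Half of the silos have loss $100\psi_+(z)$ and half have loss $100\psi_-(z)$, where

$$\psi_\pm'=\epsilon u\pm(1+u).$$

The assumptions hold with $L=1+\epsilon$, $L_k=L/10$, and $\delta^2/K=(1+2\epsilon)^2$. Since $\nabla_kf=\epsilon u(z)$, the starting point $\Theta^0=0$ is optimal.

All blocks of $\Theta^p$ share one value $x_p$. Below, $\eta\to0$, and the implied constants are independent of $p$ and $M$. Every view is within $O(\eta)$ of $\Theta^p$, so $x_{p+1}=x_p-2\eta\epsilon u(x_p)+O(\eta^2)$. Induction gives $x_p=O(\eta)$, and all views lie in the region where $u(z)=z$.

Each local gradient is thus $\pm1+O(\eta)$. For $p\ge1$, the local blocks before aggregation equal $x_p\mp2\eta+O(\eta^2)$. Up to $O(\eta^2)$, the two steps of the round therefore use $z=x_p\mp1.98\eta$ and $z=x_p\mp\eta$. Averaging their gradients over the silos gives

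$$x_{p+1}=(1-2\eta\epsilon)x_p+2.98\eta^2+O(\eta^3).$$

Hence $\epsilon x_p=1.49\eta+O(\eta^2)$ for all large $p$, and $\liminf_P\mathcal E_P\ge222\eta^2-O(\eta^3)$. The right side of (5) is

$$206(1+\epsilon)^2(1+2\epsilon)^2\eta^2+O(\eta/M)\le208\eta^2+O(\eta/M).$$

Choosing $\eta$ small, and then $M$ and $P$ large, contradicts (5).

## VII. Conclusion

The first question of Section I is answered by the distance estimate (8), which controls staleness and drift together. With one variance computation and one descent inequality, it proves Theorem 1 under (C) or (S) for every learning rate.

As for the second question, the bound of [1] is false under its printed hypotheses. It holds with its original constants under (C), for equal silos and $R\ge3$, or $R\ge2$ when aggregation comes first. Neither threshold can be lowered in general. For unequal silos or smooth reuse, (10) replaces the noise factor $1/M$ by $\kappa\rho$, and Example 2 shows that this change is needed.

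## Appendix: Averaging Over Iterations

This appendix is not used above. Let $\bar\Theta^t$ be the weighted mean of the silo models at iteration $t$, which is the virtual iterate of [2], [3].

***Proposition 1:*** Suppose Assumptions 1–4 and (C) hold, the silos have equal size, and $\eta L\le1$. Let $R\ge3$ if the exchange comes first, and $R\ge2$ otherwise. Then $\frac1P\sum_{t=0}^{P-1}\mathbb E\|\nabla f(\bar\Theta^t)\|^2$ is at most the right side of (5).

*Proof:* Let iteration $t$ be step $s$ of its round. Write $\bar\Theta^{t+1}=\bar\Theta^t-\eta(d+b+\xi)$, with $d=\nabla f(\bar\Theta^t)$ and

$$b^k=\sum_mw_m[\nabla_kf_m(Z_m^{k,s})-\nabla_kf_m(\bar\Theta^t)].$$

Both $d$ and $b$ are determined by earlier batches, so $\mathbb E\langle d,\xi\rangle=\mathbb E\langle b,\xi\rangle=0$. Also $\mathbb E\|\xi\|^2\le V/M$. Step 3, with step length $\eta$ and $a=c=\eta L$, gives

$$\mathbb E\|d\|^2\le\frac2\eta\mathbb E[f(\bar\Theta^t)-f(\bar\Theta^{t+1})]+\mathbb E\|b\|^2+\frac{\eta LV}{M}.\tag{11}$$

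By Step 2, the stale copies of a block have expected variance at most $\eta^2G^2r_s^2$ across silos. Their mean differs from the corresponding block of $\bar\Theta^t$ by at most $\eta^2G^2Q^2$ in mean square. The current copies have that block as their mean, and expected variance at most $\eta^2G^2H^2$. The bias–variance identity and (4) give

$$\mathbb E\|b\|^2\le\eta^2\Lambda^2G^2\,[K(r_s^2+Q^2)+H^2].$$

We may take $r_s=0$ in the first VFL round of the run. Apart from these initial zeros in the exchange-first order, the sequence $r_s^2$ repeats a nondecreasing list with mean $\alpha H^2$. Its mean over any initial segment is therefore at most $\alpha H^2$. The mean of $\mathbb E\|b\|^2$ over $t<P$ is thus at most $U[K(\alpha+R^{-2})+1]$.

For the stated values of $R$, we have $\alpha+R^{-2}\le2(1-1/R)^2$, so this mean is at most (9). Averaging (11) over $t<P$ completes the proof. ∎
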